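# Switching and Restarting against the Best Drift-Certified Objective Selection Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—An optimizer with $K$ objectives may need different objectives at different stages of a run. This paper considers a selector that observes one of $S$ states, such as the target fitness, which may hide most of the optimizer's configuration. The selector competes with every rule mapping states to objectives for which a potential function of the state certifies an expected running time of at most $T$. Only iterations of the optimizer are counted.**

**A selector is presented that keeps one instance of the optimizer, knows neither the rule nor $T$, and needs $\tilde O(SKT\min(S,T))$ expected iterations. For $K\ge2$ and for $S,T$ at least polylogarithmic in $SK$, this is optimal up to logarithms among selectors that switch, restart and pause up to $SK/\mathrm{polylog}(SK)$ instances. If also $T\ge S^2$, it is optimal for any number of instances. The same hard problems take at most $SKT$ expected iterations when instances can be copied.**

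## I. Introduction

Buzdalov's switch-and-restart algorithm SaRA [1] is at most $4K$ times slower than optimization with the best of $K$ objectives. It assumes nothing about the other objectives and keeps only one instance of the optimizer in memory.

Objective selection, however, aims at more than the best fixed objective. Methods such as EA+RL [2] try to learn which objective to use in each observed state. With $S$ states there are $K^S$ such rules. The state is usually not Markov either, since individuals of equal fitness can behave very differently. This leaves two questions. What does it cost to compete with the best rule on a single unknown problem? Is one instance still as good as many?

This paper studies both questions for rules whose running time $T$ is certified by drift analysis on the observed states. The bounds are as follows, where $\ell=\log_2(SK)$ and $C$ is an absolute constant.

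| Selector | Upper bound | Worst-case lower bound |
|---|---|---|
| No copying, at most $SK/(C\ell^3)$ instances | $O(SKT\min(S,T)\log^2(4SKT))$ with one instance | $\Omega(SKT\min(S,T)/\ell^5)$ |
| No copying, any number of instances | the same | $\Omega(SKT\min(S,\sqrt T)/\ell^5)$ |
| Copying allowed | $SKT$, if there is drift in every iteration | $SKT/16$ |

The lower bounds require $K\ge2$, and $S,T$ at least polylogarithmic in $SK$. The selector's own computation and tables are not counted. They are exponential in $S$ for the procedure that gives $\tilde O(S^2KT)$.

In the range of the first row, extra paused instances save at most logarithmic factors in the worst case, whereas copying saves a factor of about $\min(S,T)$.

Section II reviews earlier work. Section III defines the setting and treats copying. Section IV proves the main bounds. Section V transfers the lower bound to randomized local search, and Section VI lists what remains open.

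## II. Related Work

### A. Objective Selection

EA+RL [2] and its variants [3], [4] have been analyzed on particular benchmark functions, as has switching between algorithms [5]. The guarantee of SaRA [1] is general, but it refers to a fixed objective. The certificates used here are those of the additive drift theorem [6].

### B. Restarts and Portfolios

Luby, Sinclair and Zuckerman [7] gave universal restart strategies. Kao, Ma, Sipser and Yin [8] studied portfolios with limited memory, where memory affects only the constant factor. In neither model does the scheduler observe the progress of a run.

### C. Reinforcement Learning

For Markov states, the regret bound of Tarbouriech et al. [9] gives a first hitting time of $\tilde O(S^2KT)$ when $T$ bounds the optimal time from every state. They conjecture that $S^2$ can be replaced by $S$. Theorem 3 shows that this replacement is impossible once states hide information.

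Hidden information can be modeled as an opponent. Koenig and Simmons [10] treated the case in which the good action makes progress with certainty. Regret against an unobserved opponent in stochastic games is studied in [11]–[13]. There the opponent may adapt between episodes. The lower bounds below must instead use one fixed process that forgets everything at a restart.

The upper bounds build on this literature. The first procedure is a form of delayed Q-learning [14]. The second lets hypotheses place bets, as in [12], and uses a finite set of candidate value functions, as does [13]. Lemma 3 is what keeps the number of episodes polylogarithmic in their length.

### D. Archives

Keeping one representative per state is the principle of MAP-Elites [15] and Go-Explore [16]. Theorem 1 is a simple analysis of this principle, with a standard tree lower bound in the style of [17]. It serves as the baseline.

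## III. General State-Dependent Selection

### A. Selectors and Certificates

Write $[n]=\{1,\dots,n\}$. The underlying optimizer has a countable set of *configurations* and starts in $x_0$. Random initialization is regarded as part of the first iteration. An iteration under objective $a\in[K]$ draws a new configuration, whose distribution depends only on $a$ and the current configuration.

Each configuration has a *state* in $[S]\cup\{\top\}$, where $\top$ means that an optimum of the target objective has been found. The state of $x_0$ is $s_0\ne\top$. Together these data form a *problem*.

A *selector* knows $S$ and $K$ and observes states. It can start or restart an instance at $x_0$, and it can run an iteration of any instance under any objective while the others are paused. A *copying selector* can also duplicate an instance, after which the copies use independent randomness. The *running time* is the total number of iterations until some instance reaches $\top$.

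Call a configuration an *entry* if it is $x_0$, or if some run can reach it directly from a configuration with a different state.

**Definition 1.** A *certificate* is a rule $\pi:[S]\to[K]$ together with a potential $V:[S]\to[0,\infty]$, extended by $V(\top)=0$, with the following property. From every entry whose state $s\in[S]$ has $V(s)<\infty$,

$$\mathbb E[\tau+V(s')]\le V(s),$$

where $\tau$ is the number of iterations under $\pi(s)$ until the state changes, and $s'$ is the new state. The *value* of the certificate is $V(s_0)$. It is *stepwise* if, from every configuration in such a state, one iteration under $\pi(s)$ decreases $V$ by at least 1 in expectation.

By optional stopping, the stepwise condition implies the displayed one, and following $\pi$ takes at most $V(s_0)$ expected iterations. Nothing is assumed about the other objectives. For $S=1$, the least value of a certificate is the expected time of the best fixed objective, which is the benchmark of [1].

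Some condition of this kind is necessary. Let the states $1,\dots,S$ be visited in order, while a hidden bit records whether the chosen objectives spell a secret word in $[K]^S$. At the end, the run moves to $\top$ if they do and to $x_0$ otherwise. The best rule takes $S$ iterations, but on a random word even a copying selector needs at least $K^S/2$ in expectation.

### B. Runtime Analysis with Copying

**Theorem 1.** *A copying selector with $S+1$ instances has expected running time at most $SKT$ on every problem with a stepwise certificate of value at most $T$. If $K\ge2$ and $T\ge2\log_2(2S)$, every copying selector needs at least $SKT/16$ expected iterations on some such problem.*

*Proof:* Store the first configuration seen in each state. In each round, run one iteration under each objective on a copy of each stored configuration. The least potential among the states seen decreases by at least 1 per round in expectation. Hence the expected number of rounds is at most $T$, and each costs at most $SK$ iterations.

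For the lower bound, take a complete binary tree with at most $S$ nodes and $m>S/4$ leaves. The parity of the objective selects a child. Leaves are absorbing, except that one uniformly random pair of a leaf and an objective leads to $\top$ with probability $2/T$. On the path to that leaf, let $V$ be $T/2$ plus the remaining distance, and let $V=\infty$ elsewhere. This is a stepwise certificate of value at most $T$.

Equivalently, an iteration at a leaf tests its pair with probability $2/T$. At least $mK/2$ tests are needed in expectation, and therefore at least $mKT/4$ iterations. ■

## IV. Switching and Restarting without Copies

### A. Upper Bound

**Theorem 2.** *There is a selector with one instance whose expected running time, on every problem with a certificate of value at most $T$, is*

$$O\big(SKT\min(S,T)\log^2(4SKT)\big).$$

*The selector does not need to know $T$.*

The selector is shown in Fig. 1. Each meta-iteration has a guess $t$ for $T$ and uses one of two procedures described below. Each procedure has a budget $M$ of coin tosses. Put

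$$\varepsilon=\frac1{4t},\qquad L=\lceil\log_2(32SM)\rceil .$$

```
 1: for t = 1, 2, 4, ... do
 2:     take the procedure with the smaller budget M; reset it
 3:     restart the instance
 4:     while the budget is not used up do
 5:         s ← current state;  a ← objective chosen by the procedure
 6:         repeat
 7:             toss a coin that shows heads with probability ε
 8:             if tails then run one iteration under a
 9:         until heads, or state ≠ s, or the budget is used up
10:         if state = ⊤ then return
11:         if heads then y ← ⊥ and restart, else y ← current state
12:         report y to the procedure
```
Fig. 1. The single-instance selector

One pass through lines 5–12 is a *move*. Move $i$ has state $s_i$, objective $a_i$ and outcome $y_i$, and it starts at an entry. In the analysis, a move cut short by the budget is imagined to run to its end. The moves from a restart up to an outcome $\bot$ within the budget form an *aborted episode*. Let $A$ be the number of aborted episodes in the meta-iteration.

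Fix a certificate with $V(s_0)\le t$, and define

$$u(s)=(1-\varepsilon)^{V(s)},\qquad u(\bot)=0,\qquad f=-\log_2(1-u/2).$$

Then $0\le f\le1$ and $f(\bot)=0$. Since $u(s_0)\ge3/4$, also $f(s_0)\ge2/3$.

**Lemma 1.** *Let stakes $b_i\in[0,1]$ be chosen before the outcomes $y_i$, with $b_i=0$ unless $a_i=\pi(s_i)$. With probability at least $1-1/(32S)$, the sum of $b_i(f(s_i)-f(y_i))$ over every interval of moves is at most $L$.*

*Proof:* For a move from $s$ under $\pi(s)$ with $V(s)<\infty$, Jensen's inequality gives

$$\mathbb E\,u(y)=\mathbb E(1-\varepsilon)^{\tau+V(s')}\ge u(s).$$

If $V(s)=\infty$, then $\mathbb E\,u(y)\ge u(s)=0$ trivially. Since $2^{-f}=1-u/2$, it follows that $\mathbb E\,2^{f(s)-f(y)}\le1$. By concavity, the same holds when the exponent is multiplied by $b\in[0,1]$.

Thus, from any fixed move onwards, $2^{\sum b_i(f(s_i)-f(y_i))}$ is a nonnegative supermartingale. It ever exceeds $2^L$ with probability at most $2^{-L}$. A union bound over at most $M$ starting moves finishes the proof. ■

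*The label procedure.* The budget is the least power of two with $M\ge2048\,SKt^2L$, so $M=O(SKt^2\log(4SKt))$.

Each pair $(s,a)$ has a label $Q(s,a)$, initially 1. Let $F(s)=\max_aQ(s,a)$ and $F(\bot)=0$. In state $s$, the procedure chooses an objective with the largest label, and records the current value $F(y)$ of the outcome. The uses of each pair are divided into blocks of length $w=32tL$. When a block ends with recorded average $\bar F$, the label becomes $\min(Q(s,a),\bar F+L/w)$.

**Lemma 2.** *With probability at least $31/32$, the label procedure has $A<\varepsilon M/2$.*

*Proof:* For each $s$, apply Lemma 1 with $b_i$ indicating the pair $(s,\pi(s))$, and assume that all $S$ conclusions hold. As long as $F\ge f$, every block of this pair satisfies $\bar F+L/w\ge f(s)$. By induction, $F\ge f$ at all times.

Sum $F(s_i)-F(y_i)$ over the moves of all aborted episodes, using the labels current at each move. A move changes only the labels of the state it leaves. The sum over an episode therefore telescopes to the value of $F(s_0)$ at its start, which is at least $2/3$.

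On the other hand, a complete block contributes at most $L$ plus $w$ times the decrease of its label. The incomplete block of a pair contributes at most $w$. Hence

$$\frac23A\le\frac{LM}{w}+2wSK\le\frac{\varepsilon M}4.\qquad■$$

The second procedure works with *hypotheses*. A hypothesis $h$ consists of a rule $\pi_h$ and a function $f_h:[S]\to\{0,1/M,\dots,1\}$ with $f_h(s_0)\ge2/3$, extended by $f_h(\bot)=0$. The next lemma makes an aborted episode count against many hypotheses at once.

**Lemma 3.** *Let $H$ be a nonempty set of hypotheses and let $\delta>0$. There is a function $F:[S]\to[0,1]$ with $F(s_0)\ge1/6$, extended by $F(\bot)=0$, such that the following holds. For every $s$ and every $Z\subseteq H$ with $|Z|\le|H|/(2S)$, there are an objective $a$ and stakes $b:H\to[0,1]$, supported on $\{h\notin Z:\pi_h(s)=a\}$, with*

$$F(s)-F(y)\le\delta+\frac{SK}{|H|}\sum_hb(h)\big(f_h(s)-f_h(y)\big)\quad\text{for all }y\in[S]\cup\{\bot\}.\tag{1}$$

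*Proof:* For a distribution $P$ on $[S]\cup\{\bot\}$, write $Pg$ for the mean of $g$. Put

$$e_h(s,P)=\max(0,f_h(s)-Pf_h),\qquad r(s,a,Z,P)=\frac{SK}{|H|}\sum_{h\notin Z,\ \pi_h(s)=a}e_h(s,P).$$

Consider the equations

$$F(s)=\min\Big\{1,\ \delta+\min_Z\max_a\min_P\big(PF+r(s,a,Z,P)\big)\Big\},$$

where $Z$ ranges over the permitted sets. The right side is monotone in $F\in[0,1]^S$, so a solution exists by the Knaster–Tarski theorem.

Given $s$ and $Z$, take a maximizing $a$. The function $r$ is the maximum, over the permitted stakes, of $\frac{SK}{|H|}\sum_hb(h)(f_h(s)-Pf_h)$, which is bilinear in $b$ and $P$. The minimax theorem provides one $b$ that works for all $P$. Taking point masses for $P$ gives (1).

It remains to bound $F(s_0)$. Let $I=\{s\in[S]:F(s)<1\}$, and assume $s_0\in I$. For $s\in I$, fix a minimizing $Z_s$. For each $a$, fix a minimizing $P_{s,a}$, and let $r_{s,a}$ be the resulting value of $r$. Then

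$$F(s)\ge\delta+r_{s,a}+P_{s,a}F\qquad(s\in I,\ a\in[K]).$$

At least half of the hypotheses lie outside all the sets $Z_s$. For such an $h$, run the Markov chain with transitions $P_{s,\pi_h(s)}$ from $s_0$ until it leaves $I$. Let $d_h(s)$ be its expected number of visits to $s$, and let $\omega_h$ be the probability that it stops at a state with $F=1$. Optional stopping gives

$$\omega_h+\sum_{s\in I}d_h(s)\big(\delta+r_{s,\pi_h(s)}\big)\le F(s_0).$$

So the chain stops in finite expected time, and each term on the left is at most $F(s_0)$. Summing the expected decrements of $f_h$ along the same chain gives

$$\frac23\le\omega_h+\sum_{s\in I}d_h(s)\,e_h(s,P_{s,\pi_h(s)})\le F(s_0)\Big(1+\sum_{s\in I}\frac{e_h(s,P_{s,\pi_h(s)})}{\delta+r_{s,\pi_h(s)}}\Big).$$

Sum this over the hypotheses under consideration and divide by $|H|$. By the definition of $r$, each pair $(s,a)$ then contributes at most $1/(SK)$ to the last sum. Therefore $1/3\le2F(s_0)$. ■

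*The elimination procedure.* Let $\eta=1+S\ln(K(M+1))$, so that there are at most $e^{\eta-1}$ hypotheses. The budget is the least power of two with $M\ge192\,SKt(L+4)\eta$. Thus $M=O(S^2Kt\log^2(4SKt))$.

Every hypothesis has a *debt*, initially 0. The procedure works in phases. At the start of a phase, $H$ is the set of surviving hypotheses, and $F$ is taken from Lemma 3 with $\delta=\varepsilon/48$. Each move uses the objective and stakes from that lemma, where $Z$ is the set of hypotheses eliminated during the phase. Afterwards, for each survivor,

$$\mathrm{debt}(h)\leftarrow\max\big(0,\ \mathrm{debt}(h)+b(h)(f_h(s)-f_h(y))\big).$$

A hypothesis is eliminated when its debt exceeds $L+1$. A new phase starts as soon as $|Z|>|H|/(2S)$. If nothing survives, the remaining objectives are chosen arbitrarily.

**Lemma 4.** *With probability at least $31/32$, the elimination procedure has $A<\varepsilon M/2$.*

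*Proof:* Let $h^*$ consist of $\pi$ and of $f$ rounded up to the grid. Its debt is always a sum over an interval of moves, and rounding changes such a sum by at most 1. By Lemma 1, $h^*$ survives with probability at least $31/32$. Assume that it does.

Each phase change shrinks $H$ by a factor of at most $1-1/(2S)$, so there are at most $2S\eta$ changes. Sum (1) over the moves of all aborted episodes. The left side telescopes, with a loss of at most 1 per phase change, and is at least $A/6-2S\eta$.

On the right side, $b(h)(f_h(s)-f_h(y))$ is at most the change in the debt of $h$. Debts lie in $[0,L+2]$, and the weights $1/|H|$ never decrease. By summation by parts, the weighted changes for $h$ add up to at most $(L+2)/|H_h|$, where $H_h$ is the set $H$ at the last of these moves that began with $h$ surviving.

List the hypotheses from the longest-lived to the shortest-lived. The $k$-th has $|H_h|\ge k$, so $\sum_h1/|H_h|\le\eta$. Consequently

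$$\frac A6\le\delta M+SK(L+2)\eta+2S\eta\le\frac{\varepsilon M}{24}.\qquad■$$

*Proof of Theorem 2:* Let $t\ge T$, and toss the $M$ coins in advance. If the meta-iteration fails, then $A$ equals the number of heads. By Chernoff's bound, this number is below $\varepsilon M/2$ with probability at most $e^{-\varepsilon M/8}\le1/32$. By Lemmas 2 and 4, the meta-iteration fails with probability at most $1/16$.

A meta-iteration costs $O(g(t))$, where $g(t)=SKt\min(S,t)\log_2^2(4SKt)$. Since $2g(t)\le g(2t)\le9g(t)$, the meta-iterations with $t<T$ cost $O(g(T))$ in total. The later ones cost $O(g(T))\sum_{j\ge0}(9/16)^j$ in expectation. ■

### B. Lower Bound

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $K\ge2$ and $\ell=\log_2(SK)$, and consider one of two cases:*

*(a) $G=\min(S,T)$, and selectors keep at most $SK/(C\ell^3)$ instances at a time;*

*(b) $G=\min(S,\sqrt T)$, and selectors keep any number of instances.*

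*If $G\ge C\ell^3$, there are a number $B=\Omega(SKTG/\ell^5)$ and a finite family of problems, each with at most $S$ states and a stepwise certificate of value $T$, with the following property. On a uniformly random member, every such selector without copying reaches $\top$ within $B$ iterations with probability at most $3/4$. In particular, its expected running time on some member is at least $B/4$.*

Up to logarithms, the problem is a combination lock with $G$ secret words, each having $SK$ possible values. All words are spelled in one shared tree of states.

A shared state can have only one potential. To respect this, the potential *increases* along the lock, and a path is renamed after its secret has been used, as in path copying for persistent trees [18]. The increase is paid for by rare jumps between levels. These jumps supply the drift, but they seldom carry a selector through all levels.

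*Proof:* **Parameters.** Let $\Lambda=\lceil2\ell\rceil$, and let $m=2^d$ be the largest power of two not exceeding $S/(8\Lambda)$. Put

$$J=\Big\lfloor\frac{G}{52\Lambda(d+1)}\Big\rfloor,\qquad p=\frac1{52J\Lambda},\qquad q=\frac1{8J},\qquad D=\frac{p\theta T}{d+1},$$

where $\theta=1$ in case (a) and $\theta=p$ in case (b). For large $C$, one has $J\ge1$, $J=\Omega(G/\ell^2)$ and $m=\Omega(S/\ell)$. Also $D\ge1$, because $(d+1)/p\le G$.

For each *level* $i\in[\Lambda]$ and *stage* $j\in[J]$, draw an independent uniform secret $\sigma_{i,j}\in\{0,1\}^d\times[K]$.

**Dynamics.** Besides $x_0$ and $\top$, the configurations are tuples $(i,j,k,z)$. Here $k\ge1$ is a counter and $z$ is a bit string of length at most $d$.

From $x_0$, an iteration moves to $(1,1,1,\emptyset)$ with probability $2/T$ and otherwise does nothing. From a tuple, an iteration is *active* with probability $1/D$ and otherwise does nothing.

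If $|z|<d$, an active iteration under $a$ appends $a\bmod2$ to $z$. If $|z|=d$, it is a *probe* of the word $(z,a)$, and it is a *hit* if this word is $\sigma_{i,j}$. Whether or not it is a hit, a probe triggers at most one of three events, with these probabilities:

| Case | Accident | Climb test | Advance test |
|---|---|---|---|
| (a) | $p$ | $q$ | $\rho_k=\frac12\min(1,52\Lambda/k)$ |
| (b) | $0$ | $pq$ | $p(1-q)$ |

The probe then has the following effect.

- An accident leads to $x_0$.
- A climb test on a hit *climbs* to $(i+1,1,1,\emptyset)$, or to $\top$ if $i=\Lambda$.
- An advance test on a hit *advances* to $(i,j+1,1,\emptyset)$, or to $\top$ if $j=J$.
- In case (b), a test on a probe that is not a hit leads to $x_0$.
- Every other probe leads to $(i,j,k+1,\emptyset)$.

**States.** The configuration $x_0$ has its own state. If $z$ is a prefix of some $\sigma_{i,j'}$ with $j'<j$, then the state of $(i,j,k,z)$ is $(i,j',|z|)$ for the largest such $j'$. Otherwise it is $(i,z)$. There are at most $1+\Lambda(2m+J(d+1))\le S$ state names.

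**The certificate.** Let $\nu$ be the least index $\nu\ge j$ such that $z$ is a prefix of $\sigma_{i,\nu}$, or $\infty$ if there is none. For fixed secrets, the state determines $i$, $z$ and $\nu$. Indeed, $\nu$ is the first matching index after $j'$, or the first matching index overall when the state is $(i,z)$.

Define

$$U(i,j)=24J(\Lambda+1-i)+2j\le\frac1{2p}.$$

Set $V(s_0)=T$. If $\nu=\infty$, set $V=\infty$. Otherwise set

$$V=pT\,U(i,\nu)-D|z|,$$

which is nonnegative, and let $\pi$ choose an objective that spells the next symbol of $\sigma_{i,\nu}$.

When $z$ is empty, $\nu=j$ and $V\le T/2$. The drift at $x_0$ is therefore at least 1. When $|z|<d$, an active iteration under $\pi$ preserves $\nu$ and decreases $V$ by $D$, so the drift is 1.

When $|z|=d$, the potential equals $pT(U(i,\nu)-\theta)+D$. After the probe it equals $pT\,U'$, where $U'$ is the value of $U$ at the new level and stage, $1/p$ at $x_0$, or 0 at $\top$. It suffices to show that $\mathbb E\,U'\le U(i,\nu)-\theta$. A climb lowers $U$ by at least $24J$, and an advance raises it by at most 2.

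- If $\nu>j$, the probe is not a hit. In both cases $\mathbb E\,U'\le U(i,j)+1\le U(i,\nu)-1$.
- If $\nu=j$ in case (a), then $\mathbb E\,U'\le U(i,j)+1+2\rho_k-24Jq\le U(i,j)-1$.
- If $\nu=j$ in case (b), then $\mathbb E\,U'\le U(i,j)+p(2-24Jq)=U(i,j)-p$.

Thus $(\pi,V)$ is a stepwise certificate of value $T$.

**Attempts.** An *attempt* lasts from the moment an instance leaves $x_0$ until it returns there or is discarded. Put

$$\mu=60\Lambda\ell,\qquad N=\Big\lfloor\frac{JmK}{32\mu}\Big\rfloor,\qquad B=\Big\lfloor\frac{NT}8\Big\rfloor .$$

For large $C$, one has $N\ge1$ and $B=\Omega(SKTG/\ell^5)$. In $B$ iterations, at most $N/4$ attempts begin in expectation. Hence more than $N$ begin with probability at most $1/4$. From now on, stop the process when attempt $N+1$ would begin.

Call a secret *exposed* once it has caused a climb or an advance, and let $X$ be the number of exposed secrets. Reaching $\top$ requires either $\Lambda$ climbs in one attempt or $X\ge J$.

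**Climbing is rare.** Condition on the secrets and on the history at the moment an attempt enters a level. It will be shown that the attempt climbs from this level with probability at most $1/2$.

In case (b), the attempt has at most $J$ tested hits on the level. Each is a climb with probability $q$, and $qJ=1/8$.

In case (a), accidents limit the expected number of its probes on the level to $1/p$. A hit with counter $k$ advances with probability $\rho_k$. There are at most $J$ advances, and their counters sum to at most the number of probes. Hence

$$\mathbb E[\text{hits}]=\mathbb E\sum_{\text{advances}}\frac1{\rho_k}\le\mathbb E\sum_{\text{advances}}\Big(2+\frac{k}{26\Lambda}\Big)\le2J+\frac1{26\Lambda p}=4J.$$

The probability of a climb is $q\,\mathbb E[\text{hits}]\le1/2$.

In both cases, some attempt makes $\Lambda$ climbs with probability at most $N2^{-\Lambda}\le1/32$.

**Exposing secrets is slow.** Reveal all configurations and all test events to the selector. State names depend only on exposed secrets, and untested probes do not depend on secrets at all. Given the history, an unexposed secret is therefore uniform among the words not yet tested at its level and stage.

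Let $Y$ count the tests made on secrets that were unexposed just before the test. While a secret has had fewer than $mK/2$ tests, the next one exposes it with probability at most $2/(mK)$. At most $2Y/(mK)$ secrets receive $mK/2$ or more of the counted tests. Thus

$$\mathbb EX\le\frac{4\,\mathbb EY}{mK}.\tag{2}$$

In case (b), each counted test exposes a secret or ends an attempt, so $Y\le N+X$.

In case (a), let $\lambda$ be the limit on the number of instances. Call the stay of an attempt at a stage *fresh* if its secret is unexposed when the stay begins. A fresh stay that is not the last stay of its attempt ends with a climb or an advance, so the secret is exposed during it. Each exposure occurs during at most $\lambda$ stays. There are therefore at most $N+\lambda X$ fresh stays.

Given the history at its start, the expected number of tests in a stay is at most

$$\sum_{k\ge1}(1-p)^{k-1}(q+\rho_k)\le\frac qp+\frac{26\Lambda\ln(1/p)}{1-p}\le\mu,$$

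where $1/p\le S$ was used. Hence $\mathbb EY\le\mu(N+\lambda\,\mathbb EX)$.

For large $C$, one has $mK\ge8$ and, in case (a), $\lambda\le mK/(8\mu)$. In both cases, (2) now gives $\mathbb EX\le8\mu N/(mK)\le J/4$. So $X\ge J$ has probability at most $1/4$.

Altogether, the selector succeeds within $B$ iterations with probability at most $1/4+1/32+1/4<3/4$. ■

### C. The Optimal Overhead

Consider the ratio of the best worst-case expected running time to the certified time $T$. Under the assumptions of Theorem 3(a), this ratio is $SK\min(S,T)$ up to logarithmic factors, and one instance attains it. When $T\ge S^2$, Theorem 3(b) removes the limit on the number of instances.

Both hard families have stepwise certificates. By Theorem 1, a copying selector solves them with ratio at most $SK$.

## V. The Impact of the Underlying Algorithm

The optimizer in Theorem 3 was built for the proof. The overhead $S^2K$ also occurs with randomized local search (RLS), which flips one uniformly random bit and accepts unless the selected objective decreases. The state in the next theorem is a feature of the current string other than its target fitness.

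**Theorem 4.** *Let $K\ge2$ and $S\ge C\ell^3$. There are $n$ and $T$, both polynomial in $S$ and $K$, such that the following holds for RLS on $\{0,1\}^n$ started at $0^n$. For every selector without copying, there are $K$ objectives, the first being the target, and a map to at most $S$ states, which have a certificate of value $T$ and on which the selector needs $\Omega(S^2KT/\ell^5)$ expected iterations.*

*Proof:* Take the family of Theorem 3(b) with certificate value $S^2$, and let $B$ be its bound. All its transition probabilities are multiples of $1/(2S^2)$. An iteration can therefore be written as a function of the configuration, the objective and a uniform *coin* in $[2S^2]$.

Use $B$ blocks of bits, each with $K$ choice bits and $2S^2$ coin bits, so that $n=B(K+2S^2)$. A block is *complete* if exactly one bit of each kind is set. A string is *regular* if it consists of $r\ge0$ complete blocks, then possibly one *pending* choice bit in the next block, and zeros elsewhere.

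The complete blocks describe $r$ iterations of the original problem. The string receives the resulting state, with $\top$ absorbing. Strings with $r=B$ also receive state $\top$.

Objective $a$ equals $-2$ on irregular strings and $3B$ on regular strings with state $\top$. On the other regular strings it equals $3r$ if no choice is pending, $3r+1$ if $a$ is pending, and $3r-1$ if another choice is pending.

From a string with nothing pending, RLS under $a$ accepts only the setting of the next choice bit $a$. From a string with a pending choice, it accepts any coin bit of that block, and it accepts clearing the choice if that choice differs from $a$. All other flips are rejected. So irregular strings are never reached, complete blocks are never undone, and each new coin is uniform.

Every entry is a regular string with nothing pending. From it, under a fixed objective, each block takes at most $2n$ expected iterations, independently of its coin. Hence $(\pi,2nV)$ is a certificate of value $T=2nS^2$.

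A selector for RLS yields a selector for the original problem, which simulates the flips and makes one real iteration per completed block. By Theorem 3, at least $B/4$ blocks are completed in expectation for some choice of secrets. Each block requires a choice bit to be set, which has probability at most $1/n$ per iteration. The expected running time is thus at least $nB/4=\Omega(S^2KT/\ell^5)$. ■

## VI. Conclusion

One instance, with switches and restarts, competes with all drift-certified selection rules at an overhead of $\tilde O(SK\min(S,T))$ in iterations. For $K\ge2$ and $S,T$ above the stated polylogarithmic thresholds, this overhead is optimal up to logarithms even with $SK/\mathrm{polylog}(SK)$ paused instances. For $T\ge S^2$ it is optimal with any number of them. For stepwise certificates, copying reduces the overhead to $SK$.

Three questions remain open:

1. With unlimited paused instances and $T<S^2$, the overhead is only located between $SK\min(S,\sqrt T)$ and $SK\min(S,T)$, up to logarithms.
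2. Theorem 1 stores $S$ copies. It is not settled here whether a few copies suffice.
3. The elimination procedure takes computation exponential in $S$. An efficient selector with running time $\tilde O(S^2KT)$ would be desirable.

## References

[1] M. Buzdalov, "A switch-and-restart algorithm with exponential restart strategy for objective selection and its runtime analysis," in *Proc. ICMLA*, 2014.

[2] A. Buzdalova and M. Buzdalov, "Increasing efficiency of evolutionary algorithms by choosing between auxiliary fitness functions with reinforcement learning," in *Proc. ICMLA*, 2012.

[3] I. Petrova and A. Buzdalova, "Reinforcement learning based dynamic selection of auxiliary objectives with preserving of the best found solution," arXiv:1704.07187, 2017.

[4] A. Bendahi, A. Fradin, and M. Lerasle, "Unlearning works better than you think: Local reinforcement-based selection of auxiliary objectives," arXiv:2504.14418, 2025.

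[5] D. Antipov and C. Doerr, "When switching algorithms helps: A theoretical study of online algorithm selection," arXiv:2604.07473, 2026.

[6] J. He and X. Yao, "Drift analysis and average time complexity of evolutionary algorithms," *Artificial Intelligence*, vol. 127, 2001.

[7] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, vol. 47, 1993.

[8] M.-Y. Kao, Y. Ma, M. Sipser, and Y. Yin, "Optimal constructions of hybrid algorithms," *Journal of Algorithms*, vol. 29, 1998.

[9] J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko, and A. Lazaric, "Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret," in *Proc. NeurIPS*, 2021.

[10] S. Koenig and R. G. Simmons, "Real-time search in non-deterministic domains," in *Proc. IJCAI*, 1995.

[11] Y. Tian, Y. Wang, T. Yu, and S. Sra, "Online learning in unknown Markov games," in *Proc. ICML*, 2021.

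[12] A. Appel and V. Kosoy, "Regret bounds for robust online decision making," arXiv:2504.06820, 2025.

[13] J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang, "Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games," arXiv:2611.01649, 2026.

[14] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman, "PAC model-free reinforcement learning," in *Proc. ICML*, 2006.

[15] J.-B. Mouret and J. Clune, "Illuminating search spaces by mapping elites," arXiv:1504.04909, 2015.

[16] A. Ecoffet, J. Huizinga, J. Lehman, K. O. Stanley, and J. Clune, "First return, then explore," *Nature*, vol. 590, 2021.

[17] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *Journal of Machine Learning Research*, vol. 11, 2010.

[18] N. Sarnak and R. E. Tarjan, "Planar point location using persistent search trees," *Communications of the ACM*, vol. 29, 1986.
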